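# Exact finite-size fluctuations of a balanced inhibitory Poisson network with dense quenched connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic population models of randomly connected spiking neurons can be obtained by annealing, that is, by redrawing the connections at every spike. Annealing discards temporal correlations, and Greven, Ranft and Schwalger left open how to keep them self-consistently at finite network size. We construct such a theory for their inhibitory network of Poisson neurons and prove that it is asymptotically exact. We assume in-degree $\lfloor pN\rfloor$ with fixed $0<p<1$, synapses of order $N^{-1/2}$, an error-function hazard, no delay, a balanced initial state and a finite time interval. Smoothly weighted spike counts of the whole population then obey a central limit theorem without any normalization, also conditionally on the connectivity. The limit is given by a closed stochastic Volterra system for the mean input and the two-time input covariance. At every $p$, annealing underestimates the limiting variance of the mean input and overestimates that of the population rate, by the same explicit factor. For constant rates below half saturation and $p$ close to one, it also underestimates slow fluctuations. Inserting the colored noise of the infinite network removes only part of this error.

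## I. Introduction

The activity of a finite population of neurons fluctuates, and a mesoscopic theory should derive these fluctuations from the underlying network. For uniform all-to-all coupling, stochastic population equations [1] and central limit theorems [2] are available. For quenched random coupling and $N=\infty$, dynamical mean-field theory replaces the recurrent input by a Gaussian process with self-consistent temporal correlations [3–5]. Cortical populations, however, are both finite and irregularly connected.

Greven, Ranft and Schwalger [6] treated both effects by annealing the connectivity, and obtained three Langevin equations called MF2. Their simulations show three systematic differences from the quenched network. The annealed network has too little variance in the mean input, too much variance in the population rate, and too little power at low frequencies. They attributed these differences to the lost temporal correlations, and identified a self-consistent finite-size theory as an open problem.

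Several ingredients of such a theory are known from non-rigorous calculations. Strong inhibition suppresses population fluctuations [7,8] and can produce errors of order $1/N$ [9]. Fluctuations of two-time order parameters have been computed for rate networks [10,11], and pairwise spike correlations have recently been derived diagrammatically [12].

The closest rigorous work is that of MacLaurin and Vilanova [13]. They prove a law of large numbers for a balanced all-to-all network with independent synaptic noise. Limits with $N^{-1/2}$ weights are also known when the weight depends only on the presynaptic neuron [14]. To our knowledge, no fluctuation theorem covers synapse-specific quenched disorder together with feedback of order $\sqrt N$.

Here we solve the problem of Ref. [6] in the dense balanced regime, without delay and on finite time intervals. The main finding is that the two-time covariance of the incoherent input must itself be a fluctuating mesoscopic variable. It has its own noise, and it feeds back on the population activity at leading order.

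The proof averages the likelihood over the disorder, as in Refs. [15,16]. It uses Lindeberg's replacement method, which Ref. [17] applied to spin-glass dynamics. It obtains the fluctuations from a change of measure, as in Refs. [18,19]. The additional difficulty is that the strong feedback creates fast input fluctuations of size $N^{-1/4}$, which are much larger than the slow ones that we need to resolve.

Section II defines the networks. Section III presents the mesoscopic equations and the limit theorem, and Sec. IV compares quenched and annealed connectivity. Section V discusses the scope of the results. The longer proofs are in the appendices.

## II. Microscopic models

### A. Quenched network model

We use the model of Ref. [6] with zero delay and unit membrane time constant. Neuron $i$ has spike count $Z_i$ and intensity $\phi(h_i(t^-))$. Here $\phi(h)=r_{\rm m}\Phi(\beta h)$, with $\Phi$ the standard normal distribution function, and

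$$dh_i=[-h_i+\mu(t)]\,dt+\frac wC\sum_{j=1}^N a_{ij}\,dZ_j .\tag{1}$$

The rows of $a$ are independent and uniformly distributed on the $0$–$1$ vectors with $C$ ones. The total spike count is $Z=\sum_iZ_i$, and the population rate is $r(t)=N^{-1}\sum_i\phi(h_i(t))$.

Throughout, we fix $T,b,\beta,r_{\rm m}>0$, $p\in(0,1)$ and a $C^1$ function $\nu:[0,T]\to(0,r_{\rm m})$. We assume

$$C=\lfloor pN\rfloor,\quad w=-b\sqrt N,\quad \mu(t)=b\sqrt N\,\nu(t),\quad h_i(0)=h_0:=\phi^{-1}(\nu(0)).\tag{2}$$

At fixed $p$, the disorder strength $w^2(1-p)/(pN)$ in MF2 has a finite nonzero limit only if $|w|$ is of order $\sqrt N$. This scaling also gives the strong feedback assumed in the simplified variance formulas of Ref. [6].

Let $e_t(v)=e^{-(t-v)}\mathbf 1_{\{0\le v\le t\}}$. The input splits exactly as $h_i=\bar h+u_i$, where the mean input $\bar h$ and the incoherent input $u_i$ satisfy

$$d\bar h=[-\bar h+b\sqrt N\nu]\,dt-\frac b{\sqrt N}\,dZ,\qquad \bar h(0)=h_0,\tag{3}$$

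$$u_i(t)=\frac1{\sqrt N}\sum_jW_{ij}x_j(t),\qquad W_{ij}=b\Big(1-\frac NCa_{ij}\Big).\tag{4}$$

The sources are $x_j(t)=\int e_t\,(dZ_j-dZ/N)$. The weights $W_{ij}$ are centered. Up to $O(1/N)$, their second and third moments are

$$g^2=b^2\frac{1-p}{p},\qquad g_3=-b^3\frac{(1-p)(1-2p)}{p^2}.$$

### B. Annealed network model

In the annealed network, every spike reaches every neuron independently with probability $C/N$. Equations (3) and (4) still hold, but $j$ now labels the successive spike times $t_j$ of the network. The $a_{ij}$ are independent Bernoulli variables, and $x_j(t)=e_t(t_j)$.

We write $\chi=1$ for the quenched network and $\chi=0$ for the annealed one. In both cases, the empirical input cumulants are

$$K^N(t,s)=\frac{g^2}N\sum_jx_j(t)x_j(s),\qquad \Theta^N(t,s,v)=\frac{g_3}N\sum_jx_j(t)x_j(s)x_j(v).\tag{5}$$

### C. Gaussian-noise network

This comparison network keeps Eq. (3) and $h_i=\bar h+u_i$. However, the $u_i$ are independent centered Gaussian processes with the deterministic covariance $K$ defined below. For $\chi=1$ we call it the *colored-noise network*, because its incoherent input is the colored noise of the infinite quenched network.

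## III. Derivation of the mesoscopic model

### A. Self-consistent mean-field neuron

Let $u$ be a centered Gaussian process with covariance $K$, and let $\langle\cdot\rangle$ denote the average over $u$. Given $u$, the mean-field neuron emits a Poisson spike train $z$ with intensity $\phi(m(t)+u(t))$. We write $\mathsf E$ for the expectation over $(u,z)$. Set

$$\varphi_0(t)=\phi(m(t)+u(t))-\nu(t),\qquad \varphi_j(t)=\phi^{(j)}(m(t)+u(t))\quad(j\ge1),$$

$$c_{jl}(v,v')=\langle\varphi_j(v)\varphi_l(v')\rangle .$$

The Gaussian average of $\phi$ is $F(h,\sigma^2)=r_{\rm m}\Phi\big(h/\sqrt{\beta^{-2}+\sigma^2}\big)$. The functions $m$ and $K$ are fixed by the usual conditions of balance and self-consistency [4,5]:

$$F(m(t),K(t,t))=\nu(t),\tag{6}$$

$$K(t,s)=g^2\int e_te_s\,\nu\,dv+\chi g^2\iint e_t(v)e_s(v')\,c_{00}(v,v')\,dv\,dv'.\tag{7}$$

These equations have a unique continuous solution (Appendix A). Along it, the partial derivatives of $F$ are

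$$F_h(t)=\langle\varphi_1(t)\rangle=\frac{r_{\rm m}\Phi'\big(\Phi^{-1}(\nu(t)/r_{\rm m})\big)}{\sqrt{\beta^{-2}+K(t,t)}},\qquad F_\sigma(t)=\tfrac12\langle\varphi_2(t)\rangle.\tag{8}$$

### B. Mesoscopic fluctuation dynamics

The finite-size noise is determined by a linear and a quadratic statistic of one mean-field spike train. Define

$$y_t(z)=\int e_t\,(dz-\nu\,dv),\qquad q_{ts}(z)=y_t(z)y_s(z)-\int e_te_s\,dz.\tag{9}$$

Let $(\eta(t),\Xi(t,s))$ be the centered continuous Gaussian field with the same joint covariance as $(z([0,t]),q_{ts}(z))$.

We also need three deterministic functions. The first two are

$$\nu_1=-\frac{m+\dot m}b,\qquad V=\frac{b\nu}{2F_h}.$$

The third is $\Theta(t,s,v)$, which equals $g_3\mathsf E[y_ty_sy_v]$ in the quenched case and $g_3\int e_te_se_v\,\nu$ in the annealed case.

The mesoscopic variables are a process $Y$ with $Y(0)=0$ and a symmetric kernel $k$. They obey

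$$F_h\,dY=\big(\nu_1-F_\sigma V-R_1[k]\big)\,dt-d\eta,\tag{10a}$$

$$\begin{aligned}k(t,s)={}&g^2\int e_te_s\,\nu_1\,dv+\chi g^2\,\Xi(t,s)\\&+\chi g^2\iint e_t(v)e_s(v')\big[c_{10}\,dY(v)\,dv'+c_{01}\,dv\,dY(v')\big]\\&+\chi g^2\iint e_t(v)e_s(v')\big[\tfrac12c_{20}V(v)+\tfrac12c_{02}V(v')+R_2[k]\big]\,dv\,dv'.\end{aligned}\tag{10b}$$

The $c_{jl}$ and $R_2$ are evaluated at $(v,v')$, and integrals against $dY$ and $d\eta$ are defined by parts. The terms $R_1$ and $R_2$ describe how a neuron responds to a change in its input statistics:

$$\begin{aligned}R_1[k](t)={}&F_\sigma(t)k(t,t)+\tfrac16\langle\varphi_3(t)\rangle\Theta(t,t,t),\\R_2[k](v,v')={}&\tfrac12c_{20}k(v,v)+c_{11}k(v,v')+\tfrac12c_{02}k(v',v')\\&+\tfrac16c_{30}\Theta(v,v,v)+\tfrac12c_{21}\Theta(v,v,v')\\&+\tfrac12c_{12}\Theta(v,v',v')+\tfrac16c_{03}\Theta(v',v',v').\end{aligned}\tag{11}$$

System (10) is linear and causal. It has a unique continuous solution, which is Gaussian (Appendix A). The corresponding network variables are

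$$\delta=\bar h-m,\qquad Y^N(t)=\sqrt N\int_0^t\delta(v)\,dv,\qquad k^N=\sqrt N\,(K^N-K).\tag{12}$$

**Theorem 1.** *Assume (2). For the quenched and the annealed network, the following hold as $N\to\infty$.*

*(i) Slow fluctuations. The pair $(Y^N,k^N)$ converges in law, in the uniform norm, to the solution $(Y,k)$ of (10).*

*(ii) Spike counts. If $f$ has a Lipschitz derivative and $f(T)=0$, then*

$$\int_0^Tf\,dZ-N\int_0^Tf\nu\,dt-\sqrt N\int_0^Tf\nu_1\,dt\ \Longrightarrow\ -\frac1b\int_0^T(f-\dot f)\,dY.\tag{13}$$

*The limit is Gaussian, with positive variance unless $f=0$.*

*(iii) Fast fluctuations. Fix $t\in(0,T)$. Let $O$ be the centered stationary Ornstein–Uhlenbeck process with variance $V(t)$ and relaxation rate $bF_h(t)$. Then, in finite-dimensional distributions in $s$,*

$$N^{1/4}\,(\bar h-m,\ r-\nu)\big(t+s/\sqrt N\big)\ \Longrightarrow\ \big(O(s),\,F_h(t)O(s)\big).$$

*(iv) Fixed connectivity. In the quenched network, the convergence of $Y^N$ and statements (ii) and (iii) also hold conditionally on $a$. That is, conditional expectations of bounded continuous test functions converge in probability to the same limits.*

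The count in (13) involves of order $N$ spikes but fluctuates only by order one. For independent neurons, its fluctuations would be of order $\sqrt N$.

The proof has three steps. The Gaussian-noise network converges to (10) with $R_1=R_2=0$ (Appendix C). The true network has an explicit likelihood ratio with respect to that network, which we expand in $k^N$ and $\Theta^N$ (Appendices B and D). In the limit, this ratio shifts the noises by exactly the terms containing $R_1$ and $R_2$ (Appendix E).

## IV. Analysis of the mesoscopic model

All variances in this section are those of the limiting Gaussian laws. The superscripts ${\rm q}$, ${\rm a}$ and ${\rm c}$ refer to the quenched, annealed and colored-noise networks.

### A. Variances

In unscaled variables, Theorem 1(iii) gives the variances

$$\frac V{\sqrt N}=\frac{\mu}{2NF_h}\quad\text{for }\bar h,\qquad \frac{F_h^2V}{\sqrt N}=\frac{\mu F_h}{2N}\quad\text{for }r.\tag{14}$$

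Reference [6] obtained formulas of this form by approximation. They are thus asymptotically exact even for quenched connectivity, provided the slope is computed from (7). This settles the sign of the annealing error at every connection probability.

**Corollary 2.** *Assume (2). For every $p\in(0,1)$ and $t\in(0,T)$,*

$$\frac{V^{\rm q}}{V^{\rm a}}=\frac{(F_h^2V)^{\rm a}}{(F_h^2V)^{\rm q}}=\sqrt{\frac{\beta^{-2}+K^{\rm q}(t,t)}{\beta^{-2}+K^{\rm a}(t,t)}}>1.\tag{15}$$

*Proof.* The equalities follow from (8). By (7), the kernel $K^{\rm q}-K^{\rm a}$ is positive semidefinite. Its diagonal is $g^2\operatorname{var}\int e_t\varphi_0\,dv$, evaluated for the quenched mean-field neuron.

By Gaussian integration by parts, the orthogonal projection of $\int e_t\varphi_0\,dv$ onto the linear span of $u$ is $\int e_tF_hu\,dv$. The variance is therefore at least

$$\iint (e_tF_h)(v)\,(e_tF_h)(v')\,K^{\rm a}(v,v')\,dv\,dv'.$$

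This is positive because $F_h>0$ and $K^{\rm a}(v,v')>0$ for $v,v'>0$. ∎

Both signs agree with the simulations in Fig. 5 of Ref. [6].

### B. Low-frequency power

For the annealed network, $k$ is deterministic, so the random part of $dY$ is $-d\eta/F_h$. If $\nu$ is constant, $K^{\rm a}(t,s)$ approaches $\frac12g^2\nu e^{-|t-s|}$ at late times. For windows shifted to late times after $N\to\infty$, the variance in (13) then corresponds to the population-activity spectrum

$$S_{AA}(\omega)=\frac{(1+\omega^2)\,S_z(\omega)}{Nw^2F_h^2}.\tag{16}$$

Here $S_z$ is the spike-train spectrum of the stationary mean-field neuron. The spectrum (16) is of order $N^{-2}$.

Quenching has two effects. It changes $F_h$ and the covariance of $\eta$, which the colored-noise network reproduces. It also adds the random term $F_\sigma k(t,t)$ to (10a), which the colored-noise network lacks. At weak disorder, and in the convex part of the hazard function, both effects increase the slow fluctuations.

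**Theorem 3.** *Assume (2) with constant $\nu<r_{\rm m}/2$. Let $\rho\ge0$ be Lipschitz and not identically zero, and set $\Sigma=\operatorname{var}\int_0^T\rho\,dY$. Let $p\to1$ with all other parameters fixed, so that $g\to0$. Then*

$$\Sigma^{\rm c}-\Sigma^{\rm a}=A_1g^4+o(g^4),\qquad \Sigma^{\rm q}-\Sigma^{\rm c}=A_2g^4+o(g^4),\tag{17}$$

*where $A_1,A_2>0$ are given in (F1) and (F2). In particular, $\Sigma^{\rm a}<\Sigma^{\rm c}<\Sigma^{\rm q}$ for $p$ sufficiently close to one.*

By (13), $\Sigma/b^2$ is the limiting variance of the spike count in the window $f(t)=\int_t^Te^{t-s}\rho(s)\,ds$. The deficit of the annealed network has the sign seen in Fig. 4 of Ref. [6]. The error that remains after inserting colored noise is of the same order as the error that this removes.

## V. Conclusions

For the balanced network (1)–(2), system (10) is a closed stochastic population theory that treats temporal correlations self-consistently. It is asymptotically exact at the scale of the fluctuations. Compared with MF2, the scalar input variance becomes a two-time kernel, driven by the sampling noise of pairs of spikes from the same neuron. All coefficients and noise covariances are expectations for a single mean-field neuron.

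We have proved convergence in law on finite time intervals. We have not proved convergence of moments, or that the limits $N\to\infty$ and $T\to\infty$ commute. Theorem 1 and Corollary 2 hold for every $p\in(0,1)$, whereas the ordering in Theorem 3 is established only near $p=1$. Delays, resets, sparse connectivity and several populations are not covered.

## Appendix A: Solvability of the mesoscopic equations

In the appendices, $\Gamma$ denotes constants independent of $N$, which may change from line to line. The uniform norm is $\|\cdot\|$. Spike trains are identified with finite sets, and $|z|$ is the number of spikes. All derivatives of $\phi$ are bounded.

We use Gaussian interpolation repeatedly. Let $u,u'$ be independent centered Gaussian processes with covariances $K,K'$, and let $u_\theta=\sqrt{1-\theta}\,u+\sqrt\theta\,u'$. For a functional $\Psi$ with bounded derivatives,

$$\frac d{d\theta}E\,\Psi(h+u_\theta)=\tfrac12E\,D^2\Psi(h+u_\theta)[K'-K].\tag{A1}$$

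*Mean-field equations.* Equation (6) gives $m=\Phi^{-1}(\nu/r_{\rm m})\sqrt{\beta^{-2}+K(t,t)}$. With this substitution, (7) maps continuous covariance kernels to continuous covariance kernels. By (A1), the images of $K$ and $K'$ differ on $[0,t]^2$ by at most

$$\Gamma\int_0^t\sup_{[0,v]^2}|K-K'|\,dv.$$

Picard iteration gives a unique solution.

Since $c_{00}$ is bounded and continuous, $K$ is Lipschitz and $K(t,t)$ is $C^1$. Hence $m$ and $F_h>0$ are $C^1$, and the $c_{jl}$ are Lipschitz. Moreover, the $\frac14$-Hölder norm of $u$ has moments of all orders.

*Noise.* For $t<t'$,

$$|q_{t's}(z)-q_{ts}(z)|\le\Gamma(1+|z|)^2(t'-t)+\Gamma(1+|z|)\,z((t,t']).\tag{A2}$$

The train $z$ is a thinning of a Poisson process of rate $r_{\rm m}$. Thus the increments of $\eta$ and $\Xi$ have variance at most $\Gamma$ times the distance between the arguments, and continuous versions exist.

*Linear system.* Eliminate $dY$ from (10b). Up to a deterministic continuous source term, the result is

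$$\begin{aligned}k&=\chi g^2(\tilde\Xi+\mathcal Ak),\\ \tilde\Xi(t,s)&=\Xi(t,s)-\iint e_t(v)e_s(v')\Big[\frac{c_{10}}{F_h(v)}\,d\eta(v)\,dv'+\frac{c_{01}}{F_h(v')}\,dv\,d\eta(v')\Big].\end{aligned}\tag{A3}$$

The operator $\mathcal A$ is deterministic and linear, and

$$|\mathcal Ak(t,s)|\le\Gamma\int_0^{t\vee s}\sup_{[0,v]^2}|k|\,dv.$$

Its Neumann series converges. Hence $(Y,k)$ is unique and is a continuous, affine, causal function of $(\eta,\Xi)$. The same is true when $R_1=R_2=0$.

*Nondegeneracy.* For Lipschitz $\rho$, the random part of $\int\rho\,dY$ has the form

$$-\int\frac\rho{F_h}\,d\eta-\int\tilde\Xi\,d\pi,$$

where $\pi$ is a finite symmetric signed measure. Its variance is that of a statistic of $z$ consisting of a sum over spikes and a sum over distinct pairs of spikes. Up to sign, the pair kernel is $\int e_t(v)e_s(v')\,\pi(dt,ds)$.

The law of $z$ is equivalent to a Poisson law. Considering trains with zero, one and two spikes shows that zero variance forces both kernels to vanish almost everywhere. If the pair kernel vanishes, then $\int\tilde\Xi\,d\pi=0$, and the single-spike kernel is $-\rho/F_h$. The variance is therefore positive for $\rho\ne0$.

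## Appendix B: The exact likelihood ratio

For $z\subset[0,t]$ and a bounded input path $h$, define

$$L_t(z|h)=\prod_{s\in z}\phi(h(s))\,\exp\Big(-\int_0^t\phi(h(s))\,ds\Big).\tag{B1}$$

This is the density of a Poisson train with respect to $\mathrm dz$, the sum over $n$ of Lebesgue measure on ordered $n$-tuples. Inside $L_t$ and its derivatives, we always use left-continuous versions of paths and kernels. Integrands at time $t$ are evaluated on $Z_i\cap[0,t)$.

By the product rule, the derivative $D^lL_t(z|h)$ is a signed measure on $[0,t]^l$. Let $\|\cdot\|_z$ be the $L^8$ norm for Lebesgue measure plus a unit mass at each point of $z$. For $l\le7$, Hölder's inequality gives, uniformly in $h$,

$$\|D^lL_t\|_{\rm TV}\le\Gamma^{|z|+1},\qquad |D^lL_t[v_1,\dots,v_l]|\le\Gamma^{|z|+1}\prod_j\|v_j\|_z.\tag{B2}$$

Since $\log\phi(x)\ge-\Gamma(1+x^2)$, Jensen's inequality gives

$$\langle L_t(z|h+u)\rangle\ge\Gamma^{-|z|-1}\qquad\text{if }\|h-m\|\le1.\tag{B3}$$

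Let $P$ be the law of the quenched or annealed network. Let $Q$ be the law of the Gaussian-noise network with the same $\chi$, and let $\mathcal F_t$ be the history of the spikes alone.

Given the weights, or given the processes $u_i$ under $Q$, the spike trains have density $\prod_iL_t(Z_i|\bar h+u_i)$ [20]. Both $\bar h$ and the $x_j$ are functions of the spikes, and the rows are independent. The averaged densities therefore factorize. They are

$$\prod_i\langle L_t(Z_i|\bar h+u)\rangle_N\ \text{ under }P,\qquad \prod_i\langle L_t(Z_i|\bar h+u)\rangle\ \text{ under }Q.$$

Here $\langle\cdot\rangle_N$ averages $u=N^{-1/2}\sum_jW_jx_j$ over one fresh row, with all spikes held fixed.

By Bayes' rule, the rows under $P$, and the $u_i$ under $Q$, remain independent given $\mathcal F_t$. The law of each is reweighted by its own factor $L_t$. Define

$$\Lambda_t(z;h)=\frac{\langle L_t(z\cup\{t\}|h+u)\rangle}{\langle L_t(z|h+u)\rangle},\qquad \Lambda_t(z)=\Lambda_t(z;m).$$

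The $\mathcal F_t$-intensity of $Z_i$ under $Q$ is $\lambda_i=\Lambda_t(Z_i;\bar h)$. Under $P$ it is $\lambda_i^N$, the same ratio with $\langle\cdot\rangle_N$ in place of $\langle\cdot\rangle$.

Each factor of the density decays at the rate given by its intensity between spikes, and is multiplied by that intensity at a spike. With $\epsilon_i=\lambda_i^N/\lambda_i-1$, the likelihood ratio $\mathcal L^N=dP/dQ$ on $\mathcal F_T$ thus satisfies

$$\log\mathcal L^N=\sum_i\int_0^T\log(1+\epsilon_i)\,dZ_i-\sum_i\int_0^T\epsilon_i\lambda_i\,dt.\tag{B4}$$

## Appendix C: Fluctuations of the Gaussian-noise network

This appendix works under $Q$. Following a convention from random matrix theory, we write $X\prec a_N$, or $X=O_\prec(a_N)$, if

$$\|X\|_{L^n}\le\Gamma_{n,\varepsilon}N^\varepsilon a_N\quad\text{for all }n<\infty\text{ and }\varepsilon>0,$$

uniformly in any parameters. Such bounds are preserved by products, time integrals, conditional expectations and maxima over polynomially many terms.

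The $Z_i$ are thinnings of independent Poisson processes of rate $r_{\rm m}$. Hence, for every fixed $\Gamma$,

$$\max_i\Gamma^{|Z_i|}\prec1,\qquad \sup_tZ((t,t+1/N])\prec1.\tag{C1}$$

### 1. The mean input

**Lemma 4.** *We have $\|\delta\|\prec N^{-1/4}$. Moreover, $\int_0^t(\sqrt N\delta^2-V)\,dv\to0$ in probability, uniformly in $t$.*

*Proof.* Let $M_i=Z_i-\int\phi(\bar h+u_i)\,dt$ and $M=N^{-1/2}\sum_iM_i$. These are martingales when the $u_i$ are included in the initial information. Put

$$\zeta(h,t)=N^{-1/2}\sum_i\big[\phi(h+u_i(t))-F(h,K(t,t))\big].$$

Then $\delta(0)=0$, and (3) becomes

$$d\delta=-b\sqrt N\,\big[F(m+\delta,K(t,t))-\nu\big]dt-\big[\bar h+\dot m+b\zeta(\bar h,t)\big]dt-b\,dM.\tag{C2}$$

Fix $0<\varepsilon<1/8$. Outside an event whose probability decays faster than any power of $N$, we have

$$\sup_{t,\ |h-m(t)|\le1}|\zeta(h,t)|\le N^{\varepsilon/2},\qquad |M(t)-M(s)|\le N^{\varepsilon/2}\big(\sqrt{t-s}+N^{-1/2}\big)\ \text{ for all }s<t.$$

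The first bound follows from Hoeffding's inequality on a polynomially fine grid and the Hölder continuity of the $u_i$. The second follows from Bernstein's martingale inequality on a grid of mesh $1/N$, together with (C1).

Put $\ell=N^{-1/4+\varepsilon}$. Suppose that these bounds hold and that $|\delta|$ first reaches $2\ell$ at time $t$. Say $\delta(t)>0$, the other case being symmetric. Let $s$ be the supremum of the earlier times at which $\delta\le\ell$.

The jumps have size $b/\sqrt N$, so $\delta(t)-\delta(s)\ge\ell/2$. On $(s,t)$ the drift in (C2) is at most $-\sqrt N\ell/\Gamma$. Therefore

$$\frac\ell2\le-\frac{\sqrt N\ell}\Gamma(t-s)+bN^{\varepsilon/2}\big(\sqrt{t-s}+N^{-1/2}\big)\le\Gamma N^{-1/4},$$

which is impossible for large $N$. On the exceptional event we use $\|\delta\|\le\Gamma\sqrt N+bZ(T)/\sqrt N$. This proves the first claim.

Next, insert (C2) into $d(\delta^2)=2\delta(t^-)\,d\delta+b^2\,dZ/N$. The first claim and Doob's inequality give

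$$2b\int_0^tF_h\sqrt N\delta^2\,dv=b^2Z(t)/N+o(1)$$

in probability, uniformly in $t$. By (3), $Z(t)/N\to\int_0^t\nu\,dv$ uniformly. Integration by parts against the $C^1$ function $1/F_h$ gives the second claim. ∎

### 2. Sampling noise

Call a measurable function $f(u,z)$ *tame* if $|f|\le\Gamma^{|z|+1}$. The estimates below are uniform over functions with the same $\Gamma$. Holding $\bar h$ fixed, define

$$\mathcal P_tf=\Big\langle\int f(u,z)L_t(z|\bar h+u)\,\mathrm dz\Big\rangle,\qquad \Delta_t(f)=\frac1{\sqrt N}\sum_i\big[f(u_i,Z_i\cap[0,t])-\mathcal P_tf\big].$$

For a deterministic tame integrand $\psi_t(z)$, set

$$\mathbb M^N(\psi)=\frac1{\sqrt N}\sum_i\int_0^T\psi_t(Z_i)\,(dZ_i-\lambda_i\,dt).$$

This is the terminal value of an $\mathcal F_t$-martingale.

**Lemma 5.** *For tame $f$ we have $\Delta_t(f)\prec1$. If $f$ depends only on $z$, then*

$$N^{-1}\sum_if(Z_i)-\mathsf Ef\prec N^{-1/4},$$

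*and there is a tame integrand $\psi^f$ such that*

$$f(z)-\mathsf Ef=\int_0^T\psi^f_t\,(dz-\Lambda_t\,dt),\qquad \Delta_T(f)-\mathbb M^N(\psi^f)\prec N^{-1/4}.\tag{C3}$$

*If $f$ depends only on $z\cap[0,t]$, then $\psi_s^f=0$ for $s>t$.*

*Proof.* For $s\le t$, let $f_s(u,z)$ be the mean of $f(u,z\cup z')$, where $z'$ is Poisson on $(s,t]$ with intensity $\phi(m+u)$. Write $\nabla f_s=f_s(u,z\cup\{s\})-f_s(u,z)$. Both functions are tame, $f_t=f$, and

$$\partial_sf_s=-\phi(m(s)+u(s))\,\nabla f_s.$$

Put

$$G_s=\big[\phi(\bar h(s)+u(s))-\phi(m(s)+u(s))\big]\nabla f_s.$$

Then $df_s(u_i,Z_i)=\nabla f_s\,dM_i+G_s\,ds$ and $\frac d{ds}\mathcal P_sf_s=\mathcal P_sG_s$. Subtracting and summing over $i$ gives

$$\Delta_t(f)=\Delta_0(f_0)+\frac1{\sqrt N}\sum_i\int_0^t\nabla f_s\,dM_i+\int_0^t\Delta_s(G_s)\,ds.$$

The first term is a normalized sum of independent, bounded, centered variables, so it is $\prec1$. The second is $\prec1$ by the Burkholder–Davis–Gundy (BDG) inequality and (C1). For the third, Taylor's formula and Lemma 4 give

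$$\Delta_s(G_s)=\delta(s)\,\Delta_s(\varphi_1(s)\nabla f_s)+\tfrac12\delta(s)^2\,\Delta_s(\varphi_2(s)\nabla f_s)+O_\prec(N^{-1/4}).$$

The test functions on the right are deterministic and tame. Thus a bound $\Delta\prec a_N$ for all tame functions improves to $\Delta\prec1+N^{-1/4}a_N$. Starting from the trivial bound $a_N=\sqrt N$ and iterating twice, we obtain

$$\Delta_t(f)\prec1,\qquad \Delta_s(G_s)\prec N^{-1/4}.\tag{C4}$$

Now let $f$ depend only on $z$, and take $t=T$. We have $\mathcal P_Tf-\mathsf Ef=\int_0^T\mathcal P_sG_s\,ds\prec N^{-1/4}$, which gives the law of large numbers.

To prove (C3), introduce the posterior average and its jump,

$$[G]_s(z;h)=\frac{\langle G(u,z)L_s(z|h+u)\rangle}{\langle L_s(z|h+u)\rangle},\qquad \psi_s(z;h)=[f_s]_s(z\cup\{s\};h)-[f_s]_s(z;h).$$

Between spikes, differentiation of the quotient at $h=\bar h$ gives $\partial_s[f_s]_s=-\Lambda_s\psi_s+[G_s]_s$. Hence, pathwise,

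$$f(z)-\mathsf Ef=\int_0^T\psi_s(z;\bar h)\big(dz-\Lambda_s(z;\bar h)\,ds\big)+\int_0^T[G_s]_s(z;\bar h)\,ds.$$

Replacing $\bar h$ by $m$ makes $G_s$ vanish. This gives the first identity in (C3) with $\psi^f=\psi(\cdot\,;m)$. The last assertion of the lemma follows from the definition of $\psi$.

Under $Q$, we have $[G_s]_s(Z_i;\bar h)=E[G_s(u_i,Z_i)\,|\,\mathcal F_s]$. Summing the pathwise identity over $z=Z_i$ therefore gives

$$\Delta_T(f)=\frac1{\sqrt N}\sum_i\int_0^T\psi_s(Z_i;\bar h)\,(dZ_i-\lambda_i\,ds)+\int_0^TE[\Delta_s(G_s)\,|\,\mathcal F_s]\,ds.$$

The last term is $\prec N^{-1/4}$ by (C4). Furthermore,

$$|\psi_s(z;\bar h)-\psi_s(z;m)|+|\Lambda_s(z;\bar h)-\Lambda_s(z)|\le\Gamma^{|z|+1}\|\delta\|.\tag{C5}$$

For $\|\delta\|\le1$ this follows from (B2) and (B3). For $\|\delta\|>1$ it holds because averages of tame functions are tame. By BDG, replacing $\bar h$ by $m$ in the integrand $\psi_s$ costs $O_\prec(N^{-1/4})$. ∎

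### 3. The limit

Let $B$ be a cylindrical Wiener process on the Hilbert space $U$ of square-integrable functions of the mean-field spike train. Put

$$\mathbb M(\psi)=\int_0^T\big(\sqrt{\Lambda_t}\,\psi_t,\ dB_t\big)_U.$$

By (C3), $\mathbb M(\psi^f)$ and $\mathbb M(\psi^{f'})$ have the same covariance as $f$ and $f'$. We may therefore take $\eta(t)=\mathbb M(\psi^{z([0,t])})$ and $\Xi(t,s)=\mathbb M(\psi^{q_{ts}})$. These depend on $B$ only up to times $t$ and $t\vee s$, respectively.

**Lemma 6.** *Under $Q$, the pair $(Y^N,k^N)$ converges in law, in the uniform norm, to the solution of (10) with $R_1=R_2=0$. The convergence is joint with $\mathbb M^N(\psi)\Rightarrow\mathbb M(\psi)$ for any finite family of tame integrands. Also, $\|\Theta^N-\Theta\|\to0$ in probability.*

*Proof.* By (C5) and Lemma 5, the predictable covariation of $\mathbb M^N(\psi)$ and $\mathbb M^N(\psi')$ tends to $\mathsf E\int\psi\psi'\Lambda\,dt$. Lindeberg's condition holds because $N^{-2}\sum_i\int\psi_t(Z_i)^4\lambda_i\,dt\to0$. The martingale central limit theorem [21] gives the joint convergence of the $\mathbb M^N(\psi)$.

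We next prove tightness of $\eta^N(t)=\Delta_T(z([0,t]))$ and $\Xi^N(t,s)=\Delta_T(q_{ts})$. By Lemma 5, the quadratic variation of $\mathbb M^N(\psi^f)$ is $\operatorname{var}f+O_\prec(N^{-1/4})$. BDG and (C3) give

$$\|\Delta_T(f)\|_{L^{36}}\le\Gamma\big(\sqrt{\operatorname{var}f}+N^{-1/9}\big).$$

Apply this to increments of $\eta^N$ and $\Xi^N$ on dyadic grids, from mesh $2^{-n}$ down to a mesh of order $1/N$. The sum of the maximal increments has $L^{36}$ norm at most

$$\Gamma\sum_{n\le j\le\log_2N}2^{j/18}\big(2^{-j/2}+N^{-1/9}\big)\le\Gamma\big(2^{-4n/9}+N^{-1/18}\big).$$

By (A2) and (C1), the oscillation within the finest cells is $\prec N^{-1/2}$. Hence $(\eta^N,\Xi^N)\Rightarrow(\eta,\Xi)$ in the uniform norm, jointly with the martingales.

In the rest of the proof, $o(1)$ is uniform in the time arguments and holds in probability. Equation (3) and Lemma 4 give

$$N^{-1/2}\Big(Z(t)-N\int_0^t\nu\,dv\Big)=\int_0^t\nu_1\,dv+o(1).\tag{C6}$$

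The left side also equals $\eta^N(t)+\sqrt N\int_0^t[F(\bar h,K(v,v))-\nu]\,dv$. Expanding to second order in $\delta$ and using Lemma 4, we find

$$\int_0^tF_h\,dY^N=\int_0^t(\nu_1-F_\sigma V)\,dv-\eta^N(t)+o(1).$$

This is (10a) with $R_1=0$. In particular, $Y^N$ is tight.

In the quenched case, (3) shows that

$$x_j(t)=y_t(Z_j)+\frac{\bar h(t)-h_0e^{-t}}{b\sqrt N},$$

and $\sum_jx_j=0$. In both cases, therefore,

$$K^N(t,s)=\frac{g^2}N\int e_te_s\,dZ+\chi g^2\Big(\mathcal P_Tq_{ts}+\frac{\Xi^N(t,s)}{\sqrt N}\Big)+O_\prec(1/N).$$

The first term is controlled by (C6). The second factorial moment of a Poisson process gives

$$\mathcal P_Tq_{ts}=\iint e_t(v)e_s(v')\,\big\langle[\phi(\bar h+u)-\nu](v)\,[\phi(\bar h+u)-\nu](v')\big\rangle\,dv\,dv'.$$

Expand this to second order in $\delta$. The zeroth-order term reproduces (7). After multiplication by $\sqrt N$, the other terms behave as follows.

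- The linear terms are the integrals against $dY^N$ in (10b).
- By Lemma 4, the terms in $\delta(v)^2$ and $\delta(v')^2$ converge to the terms containing $V$.
- Integration by parts in $v$ bounds the term in $\delta(v)\delta(v')$ by $\Gamma\|Y^N\|\,\|\delta\|=o(1)$.
- The remainder is $O(\sqrt N\|\delta\|^3)=o(1)$.

Thus (10b) with $R_2=0$ holds up to $o(1)$. Continuity of the solution map gives the convergence of $(Y^N,k^N)$.

In the annealed case, the convergence of $\Theta^N$ follows from (C6). In the quenched case, apply Lemma 5 to $y_ty_sy_v$ on a grid of mesh $1/N$, and use (C1) between grid points. ∎

## Appendix D: Expansion of the average over one row

For a functional $\Psi$ of the input path, write

$$\mathcal D\Psi[k,\Theta]=\tfrac12D^2\Psi[k]+\tfrac16D^3\Psi[\Theta].$$

Hold all spikes fixed. Let $J$ be the number of sources, and put $X=1+\max_j\|x_j\|+J/N$. In this appendix, the constants in $O(\cdot)$ are at most $\Gamma^{|z|+1}X^\Gamma$.

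**Lemma 7.** *For both networks and $\Psi=L_t(z|\cdot)$, uniformly in $t$ and $h$,*

$$\langle\Psi(h+u)\rangle_N=\langle\Psi(h+u)\rangle+\frac{\langle\mathcal D\Psi(h+u)[k^N,\Theta^N]\rangle}{\sqrt N}+O\Big(\frac{1+\|k^N\|^2}N\Big).\tag{D1}$$

*Proof.* We suppress $h$.

*Independent weights.* Suppose first that the $a_j$ are independent Bernoulli variables with mean $C/N$. Replace the $W_j$, one at a time, by centered Gaussians of the same variance. By (B2), step $j$ contributes

$$\frac{g_3}{6N^{3/2}}\,E\,D^3\Psi(u^{(j)})[x_j,x_j,x_j]+O(N^{-2})$$

to the difference of expectations. Here $u^{(j)}$ is the partly replaced sum without its $j$th term.

Let $u'$ be the fully Gaussian sum. Apply the same replacement argument, to second order only, to $D^3\Psi[x_j,x_j,x_j]$. It shows that substituting $u'$ for $u^{(j)}$ changes the expectation above by $O(N^{-1/2})$. Summing over $j$ gives

$$\langle\Psi\rangle_N=E\,\Psi(u')+\frac1{6\sqrt N}E\,D^3\Psi(u')[\Theta^N]+O(1/N).$$

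The covariance of $u'$ is $K+N^{-1/2}k^N+O(1/N)$. Applying (A1) twice to the first term and once to the second proves (D1). This covers the annealed network.

*Fixed in-degree.* Now $\sum_jx_j=0$. For any row with support $S$, the input is therefore

$$u_S=\sum_{j\in S}v_j,\qquad v_j=-b\sqrt N\,x_j/C=O(N^{-1/2}).$$

Let $E_n$ be the mean of $\Psi(u_S)$ over sets of size $n$. We need $E_C$, and we have just expanded the average of $E_n$ over $n\sim\operatorname{Bin}(N,C/N)$.

Let $n\le(1+p)N/2$. Choose $S$ uniformly of size $n$, and then $j\ne l$ uniformly outside $S$. Taylor's formula gives

$$E_{n+2}-2E_{n+1}+E_n=E\big\{D^2\Psi(u_S)[v_j,v_l]+D^3\Psi(u_S)[v_j,v_j,v_l]\big\}+O(N^{-2}).$$

Since $\sum_{l\notin S}v_l=-u_S$, the sums over distinct $j,l\notin S$ are

$$\sum D^2\Psi[v_j,v_l]=D^2\Psi[u_S,u_S]-\sum_{j\notin S}D^2\Psi[v_j,v_j],$$

$$\sum D^3\Psi[v_j,v_j,v_l]=-\sum_{j\notin S}D^3\Psi[v_j,v_j,u_S+v_j].$$

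Both are $O(1+\|u_S\|_z^2)$ by (B2). Hoeffding's inequality for sampling without replacement [22], applied at each time, gives $E\|u_S\|_z^2=O(1)$. There are at least $N^2/\Gamma$ pairs, so the second difference of $E_n$ is $O(N^{-2})$.

In this range of $n$, it follows that

$$E_n=E_C+(n-C)(E_{C+1}-E_C)+O\big((1+|n-C|)^2/N^2\big).$$

The binomial law has mean $C$ and variance at most $N$. It gives exponentially small mass to the remaining values of $n$, and $E_n=O(1)$ for all $n$. Its average of $E_n$ is therefore $E_C+O(1/N)$. ∎

## Appendix E: Proof of Theorem 1

### 1. Limit of the likelihood ratio

Define

$$S_t(z)=\frac{\langle\mathcal DL_t(z|m+u)[k,\Theta]\rangle}{\langle L_t(z|m+u)\rangle},\qquad \gamma_t(z)[k,\Theta]=S_t(z\cup\{t\})-S_t(z).$$

The function $\gamma_t$ is linear in $(k,\Theta)$ and uses only their values at times up to $t$. By (B2) and (B3),

$$|\gamma_t(z)[k,\Theta]|\le\Gamma^{|z|+1}(\|k\|+\|\Theta\|).\tag{E1}$$

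Apply Lemma 7 to the numerator and denominator of $\lambda_i^N$. Then replace $\bar h$ by $m$ in the first-order term, using (B2), (B3) and Lemma 4. Since $X\prec1$ and $\|k^N\|$ is tight, the following bounds hold with $Q$-probability tending to one:

$$\sup_{i,t}\big|\epsilon_i(t)-N^{-1/2}\gamma_t(Z_i)[k^N,\Theta^N]\big|\le N^{-2/3},\qquad \sup_{i,t}|\epsilon_i(t)|\le N^{-2/5}.\tag{E2}$$

By Lenglart's inequality [21], a locally square-integrable martingale tends to zero in probability if its predictable variation does. Expanding the logarithm in (B4) therefore gives

$$\begin{aligned}\log\mathcal L^N={}&\frac1{\sqrt N}\sum_i\int\gamma_t(Z_i)[k^N,\Theta^N]\,(dZ_i-\lambda_i\,dt)\\&-\frac1{2N}\sum_i\int\big(\gamma_t(Z_i)[k^N,\Theta^N]\big)^2\,dZ_i+o(1).\end{aligned}\tag{E3}$$

Partition $(0,T]$ into intervals $I_j=(s_j,s_{j+1}]$. In (E3), replace $\Theta^N$ by $\Theta$, and replace $k^N$ by

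$$\sum_{j,l}k^N(s_j,s_l)\,\mathbf 1_{I_j\times I_l}.$$

The integrand remains predictable. By (E1), Lenglart's inequality and Lemma 6, the error vanishes in probability when first $N\to\infty$ and then the mesh tends to zero.

For a fixed partition, the resulting expression is a polynomial in finitely many values of $k^N$, martingales $\mathbb M^N(\psi)$ and empirical means of tame functions. These converge jointly by Lemmas 5 and 6. Refining the partition in the limiting Itô integral, we obtain

$$(Y^N,k^N,\mathcal L^N)\Rightarrow(Y,k,\mathcal L)\quad\text{under }Q,$$

$$\mathcal L=\exp\Big(\int_0^T(\theta_t,dB_t)_U-\frac12\int_0^T\|\theta_t\|_U^2\,dt\Big),\qquad \theta_t=\sqrt{\Lambda_t}\,\gamma_t[k,\Theta].$$

Here $(Y,k)$ is the limit in Lemma 6. The process $\theta$ is adapted because $k$ is a causal function of the noise.

### 2. Change of measure

By (E1), $\|\theta_t\|_U\le\Gamma(1+\|k\|)$. Since $k$ is Gaussian, Fernique's theorem gives $E\exp(\varepsilon\sup_t\|\theta_t\|_U^2)<\infty$ for some $\varepsilon>0$. Novikov's criterion on successive short intervals then gives $E\mathcal L=1$. By Girsanov's theorem [23], $B^\circ=B-\int\theta\,dt$ is a cylindrical Wiener process under the law reweighted by $\mathcal L$.

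The variables $\mathcal L^N$ and their limit all have mean one, so the $\mathcal L^N$ are uniformly integrable. This has two consequences, known as Le Cam's first and third lemmas [24]:

- Events in $\mathcal F_T$ whose $Q$-probability tends to one also have $P$-probability tending to one.
- Under $P$, the pair $(Y^N,k^N)$ converges to the reweighted law of $(Y,k)$.

It remains to identify the reweighted law. For deterministic $k$, the process $S_t$ starts at zero. It jumps by $\gamma_t$ at a spike, and has derivative $-\Lambda_t\gamma_t$ between spikes. Thus $S_T=\int\gamma_t\,(dz-\Lambda_t\,dt)$.

Let $\Pi f(h)=\int f(z)L_T(z|h)\,\mathrm dz$ be the Poisson expectation of a tame function $f$. By (C3),

$$\mathsf E\int_0^T\psi_t^f\gamma_t\Lambda_t\,dt=\mathsf E[fS_T]=\big\langle\mathcal D(\Pi f)(m+u)[k,\Theta]\big\rangle.$$

Differentiation under the integral is justified by (B2). The identity holds for every $k$, so we may apply it pathwise. Writing $\mathbb M^\circ$ for the integral against $B^\circ$, we get

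$$\mathbb M(\psi^f)=\mathbb M^\circ(\psi^f)+\big\langle\mathcal D(\Pi f)(m+u)[k,\Theta]\big\rangle.$$

For the two statistics that drive (10),

$$\Pi\big(z([0,t])\big)(h)=\int_0^t\phi(h(v))\,dv,$$

$$\Pi q_{ts}(h)=\iint e_t(v)e_s(v')\,[\phi(h)-\nu](v)\,[\phi(h)-\nu](v')\,dv\,dv'.$$

Differentiating these expressions gives

$$\eta(t)=\eta^\circ(t)+\int_0^tR_1[k]\,dv,\qquad \Xi(t,s)=\Xi^\circ(t,s)+\iint e_t(v)e_s(v')R_2[k]\,dv\,dv'.$$

Under the reweighted law, $(\eta^\circ,\Xi^\circ)$ has the Gaussian law of Sec. III B. Substitution into the equations of Lemma 6 yields the full system (10), and uniqueness proves (i).

By (3) and integration by parts, the left side of (13) equals $-b^{-1}\int(f-\dot f)\,dY^N$ exactly. The boundary terms vanish because $\delta(0)=f(T)=0$. Also, $f-\dot f=0$ and $f(T)=0$ force $f=0$. Statement (ii) now follows from (i) and Appendix A.

### 3. Fast fluctuations

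Let $\hat r=N^{-1}\sum_i\lambda_i^N$. Under $Q$,

$$\frac1N\sum_i\lambda_i(t)-F(\bar h(t^-),K(t,t))=\frac1{\sqrt N}E\big[\zeta(\bar h(t^-),t)\,\big|\,\mathcal F_{t^-}\big].$$

The proof of Lemma 4 gives $\sup_t|\zeta(\bar h(t^-),t)|\prec1$. By Doob's inequality, the supremum over $t$ of the modulus of the right side is $\prec N^{-1/2}$. Together with (E2), this shows that

$$\sup_t|\hat r(t)-\nu(t)-F_h(t)\delta(t^-)|\le\Gamma N^{-2/5},\qquad \|\delta\|\le N^{-1/5}\tag{E4}$$

with $Q$-probability tending to one. This event belongs to $\mathcal F_T$, so the same holds under $P$.

Under $P$, the process $\hat M=N^{-1/2}(Z-N\int\hat r\,dt)$ is a martingale with predictable variation $\int\hat r\,dt$. Variation of constants in (3) gives, on the event (E4),

$$N^{1/4}\delta(t)=-bN^{1/4}\int_0^t\exp\Big(-b\sqrt N\int_v^tF_h\Big)\,d\hat M(v)+O(N^{-3/20}).$$

The integrand is deterministic, the jumps are at most $bN^{-1/4}$, and $\hat r\to\nu$ uniformly in probability. The predictable covariation of the integrals ending at $t+s/\sqrt N$ and $t+s'/\sqrt N$ therefore tends to

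$$V(t)\,e^{-bF_h(t)|s-s'|}.$$

The martingale central limit theorem gives the limit $O$.

Given $\mathcal F_t$, the rows are independent. At each fixed time, $r(t)$ thus has conditional mean $\hat r(t)$ and conditional variance at most $r_{\rm m}^2/N$. With (E4), this proves (iii).

### 4. Conditioning on the connectivity

Run two trials with the same matrix $a$ and independent spiking noise. Treat them as one experiment on two consecutive copies of $[0,T]$. Restart $\bar h$, $Y^N$ and $\eta$ at the beginning of the second copy, and set $e_t(v)=0$ when $t$ and $v$ lie in different copies. Equations (6) and (7) are then solved by repeating $m$ and taking $K$ block diagonal. The two mean-field spike trains are independent.

Appendix B and Lemmas 5 and 7 use no continuity across the junction. Lemma 4 applies to each copy. The tightness argument and the expansions in Lemma 6 apply to each block of time arguments. The proof above therefore holds for the doubled experiment, with partitions that contain the junction.

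In the resulting system (10), the equations for $Y$ and $k$ within one trial are closed. They are driven only by statistics of the mean-field spike train of that trial. The two trials consequently have independent, identically distributed limits. Their fast limits are also independent, because the martingale integrals have disjoint time supports.

Let $G_1$ and $G_2$ be the values of the same bounded continuous test function in the two trials, and let $\bar G$ be its limiting mean. Then $EG_1\to\bar G$ and

$$E\big[E(G_1|a)^2\big]=E[G_1G_2]\to\bar G^2.$$

Hence $E(G_1|a)\to\bar G$ in $L^2$, which proves (iv). ∎

## Appendix F: Proof of Theorem 3

Put $\alpha_1=\phi'(h_0)$, $\alpha_2=\phi''(h_0)$ and $\kappa(t,s)=\int e_te_s\,dv$. Since $\nu<r_{\rm m}/2$, we have $\alpha_2>0$. Since $\Phi$ is log-concave, $\alpha_1^2\ge\nu\alpha_2$. All expansions below are uniform in the time arguments.

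By (7) and (8),

$$K=O(g^2),\qquad F_h(t)^{-2}=\alpha_1^{-2}\big(1+\beta^2K(t,t)\big).$$

Apply (A1), interpolating only the off-diagonal covariance of $(u(v),u(v'))$. This gives

$$c_{00}=K(v,v')\big(\alpha_1^2+O(g^2)\big),\qquad c_{10}=K(v,v')\big(\alpha_1\alpha_2+O(g^2)\big).$$

The factors in parentheses are Lipschitz functions of the covariance matrix of that pair. It follows from (7) that $K^{\rm a}=g^2\nu\kappa$ and

$$K^{\rm q}-K^{\rm a}=g^4K_2+O(g^6),\qquad K_2(t,s)=\nu\alpha_1^2\iint e_t(v)e_s(v')\kappa(v,v')\,dv\,dv'.$$

*First difference.* In the annealed and colored-noise networks, the random part of $\int\rho\,dY$ is $-\int(\rho/F_h)\,d\eta$. For these two networks,

$$\Sigma=\int\frac{\nu\rho^2}{F_h^2}\,dt+\iint\frac{\rho(t)\rho(s)\,c_{00}(t,s)}{F_h(t)F_h(s)}\,dt\,ds.$$

Subtracting the two expressions gives the first expansion in (17), with

$$A_1=\frac{\nu\beta^2}{\alpha_1^2}\int\rho(t)^2K_2(t,t)\,dt+\iint\rho(t)\rho(s)K_2(t,s)\,dt\,ds>0.\tag{F1}$$

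*Second difference.* Center all variables. In the quenched network,

$$-\int\rho\,dY=I+I',\qquad I=\int\frac\rho{F_h}\,d\eta,\qquad I'=\int\frac{\rho F_\sigma}{F_h}\,k(t,t)\,dt,$$

and $\operatorname{var}I=\Sigma^{\rm c}$. By (A3), $k=g^2(1-g^2\mathcal A)^{-1}\tilde\Xi$, where $\mathcal A$ stays bounded as $g\to0$.

Let $\tilde\rho=\rho/F_h$. Conditioning the mean-field spike train on $u$ gives

$$\begin{aligned}\operatorname{cov}(\Xi(t,s),I)={}&\iint e_t(v)e_s(v')\,c_{00}(v,v')\,[\tilde\rho(v)+\tilde\rho(v')]\,dv\,dv'\\&+\Big\langle\int e_t\varphi_0\int e_s\varphi_0\int\tilde\rho\,\varphi_0\Big\rangle.\end{aligned}$$

The last term is $O(g^3)$. The covariance of $d\eta$ is $\nu\,dt$ on the diagonal plus the density $c_{00}=O(g^2)$. Subtracting the terms in (A3) therefore gives

$$\operatorname{cov}(\tilde\Xi(t,s),I)=g^2\nu\,\frac{\alpha_1^2-\nu\alpha_2}{\alpha_1}\iint e_t(v)e_s(v')\kappa(v,v')[\rho(v)+\rho(v')]\,dv\,dv'+O(g^3).$$

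Because $\mathcal A$ is deterministic, it commutes with taking covariances. Hence

$$\operatorname{cov}(k,I)=g^2\operatorname{cov}(\tilde\Xi,I)+O(g^6).$$

As $g\to0$, the train $z$ becomes a Poisson process of rate $\nu$, and $q_{tt}$ becomes a double compensated Poisson integral. Its isometry gives

$$\operatorname{cov}(k(t,t),k(s,s))=2g^4\nu^2\kappa(t,s)^2+o(g^4).$$

Finally, $F_\sigma/F_h\to\alpha_2/(2\alpha_1)$. Inserting these estimates into $\Sigma^{\rm q}-\Sigma^{\rm c}=2\operatorname{cov}(I,I')+\operatorname{var}I'$ gives the second expansion in (17), with

$$\begin{aligned}A_2={}&\frac{2\nu\alpha_2(\alpha_1^2-\nu\alpha_2)}{\alpha_1^2}\iiint\rho(t)\rho(v)\,e_t(v)e_t(v')\,\kappa(v,v')\,dv\,dv'\,dt\\&+\frac{\nu^2\alpha_2^2}{2\alpha_1^2}\iint\rho(t)\rho(s)\,\kappa(t,s)^2\,dt\,ds.\end{aligned}\tag{F2}$$

The first term is nonnegative and the second is positive. ∎
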